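\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp Subgeometric Rates for Gibbs Samplers\\ with Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convergence of a Gibbs sampler whose target is an arbitrary log-concave density on Euclidean space. We first show that such a sampler need not be geometrically ergodic, but that its total variation distance is always at most $M(w)\exp(-cn^{1/3})$, where $M$ and $c$ depend on the target and the scan. This holds from every point $w$ interior to the support, for any number of components, under composition, random sequence scan and random scan. No faster rate holds for all targets. We then identify the rate for a given target. When a two-component sampler or a random scan sampler is not geometrically ergodic, the probabilities of leaving half-spaces in one update determine its average total variation distance, up to constant factors in the exponent. Finally, for two components of which one is scalar, we find all subgeometric rates that occur: for increasing concave $J(n)=o(n)$, an exponent of order $J(n)$ is possible if and only if $\sum_n n^{-1/2}J(n)^{-3/2}<\infty$.
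\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates can be trusted only to the extent that the convergence of the underlying chain is understood. Let $\pi$ be a probability density on $\Omega\subseteq\R^N$ whose variables are grouped into $d\ge2$ components. The \emph{Gibbs sampler} (GS) is the Markov chain $W^{(0)},W^{(1)},\ldots$ that redraws one component at a time from its conditional distribution, in an order set by a \emph{scanning strategy}. Write $P$ for its kernel and $\|\cdot\|$ for total variation distance. The chain is \emph{geometrically ergodic} if, for some finite function $M$ and some $c>0$,
\[
\|P^n(w,\cdot)-\pi\|\le M(w)e^{-cn}\qquad\text{for all }w\in\Omega,\ n\ge1 .
\]
The main statistical use of this property is that, when $E_\pi|f|^{2+\epsilon}<\infty$ for some $\epsilon>0$, it yields a central limit theorem (CLT)
\begin{equation}\label{eq:clt}
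\frac1{\sqrt n}\sum_{j=0}^{n-1}\big(f(W^{(j)})-E_\pi f\big)\stackrel{d}{\to}\mathrm{N}(0,\sigma_f^2),\qquad 0\le\sigma_f^2<\infty .
\end{equation}

Building on \citet{JJN}, \citet{JB} showed under regularity conditions that for $d=2$ the usual scanning strategies are either all geometrically ergodic or all not. \citet{QJ} made the comparison quantitative, and \citet{CLM} proved the analogous statement about spectral gaps for every $d$. These results do not say which alternative holds. For that purpose Johnson and Burbank gave a sufficient drift condition, and they pointed to the shortage of conditions that are both general and checkable. A failed search for a drift function leaves open whether the chain is slow, how slow it is, and whether \eqref{eq:clt} survives.

Our goal is to answer these questions for \emph{log-concave} targets. The class includes, for instance, the joint posterior of the latent variables and parameters in the binary and ordinal probit models of \citet{AC}, under any log-concave prior that makes the posterior proper. Existing general results cover two parts of the class. The first consists of regular densities. \citet{ALZ} prove entropy contraction for the random scan when the target is smooth and strongly log-concave, and a polynomial rate without strong log-concavity. \citet{GDK} obtain geometric convergence from isoperimetry when the conditional distributions are uniformly H\"older continuous, as for log-Lipschitz and suitable log-smooth targets. The second part consists of uniform distributions on convex bodies; see \citet{LV}, \citet{NRS} and \citet{KV}. Subgeometric behavior of the GS has been analyzed for particular families of targets by \citet{RR} and \citet{TJH}, among others, and \citet{GRW} transfer subgeometric bounds from two-component Gibbs samplers to their Metropolized versions.

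We show that geometric ergodicity does not extend to the whole log-concave class, and we find what replaces it. Every log-concave GS converges at least as fast as $\exp(-cn^{1/3})$, and this is optimal. In particular, \eqref{eq:clt} always holds, with no drift condition to verify. The bound comes from a formula for the rate of each individual target,
\[
I(n)=\inf_H\Big\{\log\frac1{\pi(H)}+n\,\varphi(H)^2\Big\},
\]
where $H$ ranges over half-spaces and $\varphi(H)$ measures the chance of leaving $H$ in one update. We prove an upper bound $M(w)e^{-cI(n)}$ for all three standard scans. In the subgeometric case we prove a lower bound $e^{-CI(n)}$ on the distance averaged over $w\sim\pi$, for all three scans when $d=2$ and for the random scan when $d\ge3$.

The role of half-spaces recalls the conjecture of \citet{KLS}, although the problem is different. Their question concerns the dependence on dimension of Euclidean isoperimetry. Here the dimension is fixed, and the difficulty is that the steps of the GS can degenerate, in different directions and at different speeds, throughout the tails. We do not track how our constants depend on $N$, so our results do not improve the dimension-explicit bounds cited above where those apply.

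Section \ref{sec:bg} describes the samplers and the half-space quantities. Section \ref{sec:main} states the results, and Section \ref{sec:ex} works out two families of examples that establish their sharpness. The remaining proofs are in the appendix.

\section{Background}\label{sec:bg}

\subsection{The Gibbs Sampler}

We work throughout under the following condition.

\medskip\noindent\emph{Assumption $\mathcal L$.} The target is a Lebesgue density $\pi=e^{-U}/Z$ with $U:\R^N\to[0,\infty]$ convex. The state space $\Omega=\{U<\infty\}$ is open and $\inf U=0$.
\medskip

Every log-concave density has this form after a change on the boundary of its support. Let $L_1,\ldots,L_d$ be the coordinate subspaces of the $d$ components. The kernel $P_i(w,\cdot)$ draws from $\pi$ restricted to the \emph{fibre} $w+L_i$ and normalized, which is well defined for every $w\in\Omega$. We write $w=(x,y)$, where $x$ is the first component and $y$ collects the others, and $(X,Y)$ denotes a draw from $\pi$. Any component may be labelled as the first.

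We consider the three strategies of \citet{JB}. The composition sampler (CGS) applies each $P_i$ once per iteration in a fixed order. The random sequence scan (RQGS) does the same in an order drawn afresh from a fixed distribution on permutations. The random scan (RSGS) has kernel $\sum_ip_iP_i$ with all $p_i>0$.

Besides the distance from a given starting point, we use its average
\[
\beta(n)=\int\|P^n(w,\cdot)-\pi\|\,\pi(w)\,dw ,
\]
which is the $\beta$-mixing coefficient of the stationary chain. Each $P_i$ is an orthogonal projection on $L^2(\pi)$, and we put
\[
\cE(f)=\sum_{i=1}^d\|f-P_if\|_2^2 .
\]
The letters $c,C$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $ca_n\le b_n\le Ca_n$ for all large $n$.

\subsection{Leaving a Half-Space}

For a fibre $\ell$ of $L_i$, let $\pi_\ell(A)$ be the integral of $\pi$ over $A\cap\ell$, and let $d\ell$ denote integration over the remaining coordinates. The stationary flow out of a set $H$ under update $i$ is
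\[
Q_i(H)=\int_HP_i(w,H^c)\pi(w)\,dw=\int\frac{\pi_\ell(H)\pi_\ell(H^c)}{\pi_\ell(\R^N)}\,d\ell .
\]
Thus $Q_i(H)=Q_i(H^c)$ and
\begin{equation}\label{eq:min}
Q_i(H)\le\int\min\{\pi_\ell(H),\pi_\ell(H^c)\}\,d\ell\le2Q_i(H).
\end{equation}
Let $\cH$ be the family of half-spaces $H=\{(x,y):\theta^Ty>s\}$ with $0<\pi(H)\le1/2$. These do not involve the first component. Define
\[
\varphi(H)=\frac1{\pi(H)}\sum_{i=1}^dQ_i(H),\qquad
I(n)=\inf_{H\in\cH}\Big\{\log\frac1{\pi(H)}+n\,\varphi(H)^2\Big\}.
\]
When $d=2$, $\varphi(H)$ is simply $\Pr(\theta^TY^{(1)}\le s\mid\theta^TY^{(0)}>s)$ for the stationary CGS. If in addition $Y$ is scalar, only half-lines need to be examined.

The function $I$ is concave and nondecreasing on $[0,\infty)$, with $\log2\le I(n)\le\log2+d^2n$. It can also be described through the profile
\[
\psi(\tau)=\sup\{1/\varphi(H):H\in\cH,\ \pi(H)\ge e^{-\tau}\},\qquad\tau\ge\log2 ,
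\]
which is nondecreasing, and finite by \eqref{eq:angle} below. Indeed $I(n)=\inf_\tau\{\tau+n/\psi(\tau)^2\}$, and balancing the increasing term against the decreasing one gives
\begin{equation}\label{eq:tau}
\tau(n)\le I(n)\le2\tau(n),\qquad\text{where }\tau(n)=\inf\{\tau\ge\log2:\tau\psi(\tau)^2\ge n\}.
\end{equation}

\section{Convergence Rates of the Gibbs Sampler}\label{sec:main}

We address three questions. (Q1) At what rate does the GS converge for a given log-concave target? (Q2) What rate is guaranteed by log-concavity alone? (Q3) Which rates occur? Section \ref{sec:given} treats the first, and Section \ref{sec:universal} the other two.

\subsection{The Rate for a Given Target}\label{sec:given}

\begin{theorem}\label{thm:rate}
Suppose Assumption $\mathcal L$ holds, and let $P$ be the CGS, an RQGS or an RSGS.
\begin{enumerate}
\item[(a)] There is a $\pi$-integrable function $M:\Omega\to(0,\infty)$ such that
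\[
\|P^n(w,\cdot)-\pi\|\le M(w)e^{-cI(n)}\qquad\text{for all }w\in\Omega,\ n\ge1 .
\]
The constant $c$ depends only on $N$ and, for the RSGS, on $\min_ip_i$.
\item[(b)] Suppose that $\inf_{\cH}\varphi=0$, and that either $d=2$ or $P$ is an RSGS. Then $\beta(n)\ge e^{-CI(n)}$ for all large $n$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Note that $I(n)/n\to(\inf_\cH\varphi)^2$. Also, geometric ergodicity forces $\beta(n)$ to decay geometrically \citep{NT}. This gives the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Suppose Assumption $\mathcal L$ holds. If $\inf_\cH\varphi>0$, then all three scans are geometrically ergodic. If $\inf_\cH\varphi=0$, and either $d=2$ or the scan is an RSGS, then the sampler is not geometrically ergodic and $-\log\beta(n)\asymp I(n)$.
\end{corollary}

For the CGS and RQGS with $d\ge3$ we prove only the upper bound. Theorem \ref{thm:rate} rests on two inequalities for $\cE$, neither of which involves the scan.

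\begin{proposition}\label{prop:wpi}
Under Assumption $\mathcal L$, there is a constant $C$ depending only on $N$ such that, for all measurable $f:\Omega\to[0,1]$ and all $\tau\ge\log2$,
\[
\Var_\pi f\le C\psi(\tau)^2\,\cE(f)+Ce^{-\tau/(2N)} .
\]
\end{proposition}

\begin{proposition}\label{prop:test}
Under Assumption $\mathcal L$, for each $H\in\cH$ there is an $f:\Omega\to[0,1]$ with $\Var_\pi f\ge\pi(H)/4$ and $\cE(f)\le C\varphi(H)^2\pi(H)$, where $C$ is an absolute constant.
\end{proposition}

Proposition \ref{prop:wpi} is a weak Poincar\'e inequality in the sense of \citet{RW} and \citet{ALPW}. To prove it, we show that at each point away from the center of the target there is either an affordable direction in which mass can spread out, or a slow half-space through that point. The two cases are related by convex duality. Proposition \ref{prop:test} is a reverse Cheeger inequality in the spirit of \citet{Buser}: the indicator of $H$ would give only the first power of $\varphi(H)$. Letting $\tau\to\infty$, the two propositions also show that the spectral gap $\inf_f\cE(f)/\Var_\pi f$ equals $(\inf_\cH\varphi)^2$ up to factors depending only on $N$.

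\subsection{Universal Rates and Attainable Rates}\label{sec:universal}

\begin{theorem}\label{thm:universal}
\begin{enumerate}
\item[(a)] Under Assumption $\mathcal L$, each of the three scans satisfies
\[
\|P^n(w,\cdot)-\pi\|\le M(w)\exp(-cn^{1/3})\qquad\text{for all }w\in\Omega,\ n\ge1,
\]
where $M$ is finite and $\pi$-integrable, and $c>0$ depends on the target and the scan. If
\begin{equation}\label{eq:tail}
\Pr(|Y|>r)\le A\exp(-r^\alpha/A)\qquad\text{for all }r>0
\end{equation}
for some $A<\infty$ and $\alpha\ge1$, then $n^{1/3}$ may be replaced by $n^{\alpha/(\alpha+2)}$. If $Y$ is bounded, it may be replaced by $n$.
\item[(b)] These rates are optimal for each scan when $N=d=2$. For every $\alpha>1$ there is a log-concave target satisfying \eqref{eq:tail} with $-\log\beta(n)\asymp n^{\alpha/(\alpha+2)}$. For every sequence with $a_n/n^{1/3}\to\infty$ there is a log-concave target with $\liminf_n(-\log\beta(n))/a_n=0$.
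\end{enumerate}
\end{theorem}

The exponent has a simple interpretation. The sampler is delayed in sharp corners of the level sets of $\pi$. By convexity, a corner at distance $r$ has an angle of order at least $1/r$, and so holds the chain for at most about $r^2$ steps. Its probability is at most about $e^{-cr}$. Minimizing $r+n/r^2$ gives $n^{1/3}$.

\begin{corollary}\label{cor:clt}
Under Assumption $\mathcal L$, the CLT \eqref{eq:clt} holds for each of the three scans, from every starting point in $\Omega$, whenever $E_\pi|f|^{2+\epsilon}<\infty$ for some $\epsilon>0$.
\end{corollary}

Indeed, $\sum_n\beta(n)^{\epsilon/(2+\epsilon)}<\infty$, which suffices for the stationary chain by Ibragimov's theorem \citep[see][]{Jones}. Convergence in total variation carries the limit over to every starting point. Thus the moment condition that is standard under geometric ergodicity is enough for all log-concave targets.

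Our last result answers (Q3) when there are two components and one of them is scalar. By Corollary \ref{cor:dichotomy}, nothing is lost by considering only concave exponents.

\begin{theorem}\label{thm:class}
Let $J:[0,\infty)\to(0,\infty)$ be increasing and concave with $J(n)=o(n)$, and fix one of the three scans with $d=2$. There is a log-concave target with scalar $Y$ for which $-\log\beta(n)\asymp J(n)$ if and only if
\begin{equation}\label{eq:test}
\sum_{n\ge1}n^{-1/2}J(n)^{-3/2}<\infty .
\end{equation}
In that case $X$ may be taken to be scalar as well.
\end{theorem}

In this setting, for example, the exponent $n^{1/3}(\log n)^\gamma$ occurs exactly when $\gamma>2/3$. The exponent $n^{1/3}$ is not attained, but by Theorem \ref{thm:universal}(b) it is approached arbitrarily closely along subsequences.

\section{Examples}\label{sec:ex}

Both examples are bivariate. Let $V$ be convex and increasing on $[0,\infty)$ with $V(0)=0$, put $z=x-y$, and define
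\begin{equation}\label{eq:persp}
U(x,y)=(1-|z|)\,V\Big(\frac{|y|}{1-|z|}\Big)\qquad\text{on the strip }\Omega=\{|z|<1\}.
\end{equation}
The function $(y,s)\mapsto sV(|y|/s)$ is convex and is nonincreasing in $s$, while $1-|z|$ is concave. Hence Assumption $\mathcal L$ holds. By symmetry we need only consider $H_r=\{y>r\}$ with $r\ge0$.

\subsection{Light Tails}\label{sec:light}

Take $V(r)=r^\alpha$ with $\alpha>1$. Since $U\ge|y|^\alpha$, condition \eqref{eq:tail} holds. For large $r$, put $a=\alpha r^{\alpha-1}$ and $b=(\alpha-1)r^\alpha$. The tangent plane of $|y|^\alpha s^{1-\alpha}$ at $(r,1)$ gives
\[
U\ge r^\alpha+a(y-r)+b|z| .
\]
If an update of $Y$ crosses $r$, then $r$ lies between $X$ and either the old or the new value of $Y$. Therefore
\[
Q_2(H_r)\le2\Pr(|Y-r|\le|X-Y|)\le Ce^{-r^\alpha}\int|z|e^{-(b-a)|z|}\,dz\le Ce^{-r^\alpha}b^{-2}.
\]
On the set $\{r<y<r+1/a,\ |z|<1/b\}$ we have $U\le r^\alpha+C$, so $\pi(H_r)\ge ce^{-r^\alpha}/(ab)$. It follows that
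\[
\varphi(H_r)\le C/r\qquad\text{and}\qquad\log(1/\pi(H_r))\le Cr^\alpha .
\]
Taking $r=n^{1/(\alpha+2)}$ gives $I(n)\le Cn^{\alpha/(\alpha+2)}$. With Theorems \ref{thm:rate}(b) and \ref{thm:universal}(a), this proves the first claim of Theorem \ref{thm:universal}(b). In particular, the density
\[
\pi(x,y)\propto\exp\Big(-\frac{y^2}{1-|x-y|}\Big),\qquad|x-y|<1,
\]
is log-concave with Gaussian tails, yet $-\log\beta(n)\asymp\sqrt n$ under all three scans.

\subsection{Exponential Tails and Prescribed Rates}\label{sec:prescribed}

Let $k:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, unbounded and zero near the origin, with $A=\int_0^\infty k(s)s^{-2}ds<\infty$. In \eqref{eq:persp} take
\[
V(r)=r\Big(1+\int_0^rk(s)s^{-2}\,ds\Big).
\]
Then $rV'-V=k$ and $dV'=dk/r$, so $V$ is convex. Moreover $1\le V'\le1+A$, because $k(r)/r\le\int_r^\infty k(s)s^{-2}ds$.

\begin{lemma}\label{lem:example}
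For this target, $c\,k(c\tau)\le\psi(\tau)\le C\,k(C\tau)$ for all large $\tau$.
\end{lemma}

\begin{proof}
Let $\tilde\pi(y,z)$ be the density of $(Y,X-Y)$. At fixed $z$, the derivative of $U$ in $|y|$ lies in $[1,1+A]$. Hence $\pi(H_r)$ is comparable to $\int\tilde\pi(r,z)dz$, and $\log(1/\pi(H_r))$ is comparable to $1+r$. Also $\tilde\pi(y,z)$ is comparable to $\tilde\pi(r,z)$ when $|y-r|\le2$.

In \eqref{eq:min} only the fibres $x=r+\xi$ with $|\xi|<1$ contribute. On such a fibre, $y<r$ exactly when $z>\xi$. As $\tilde\pi$ is even in $z$, $Q_2(H_r)$ is comparable to
\[
\int_{-1}^1\int_{|\xi|}^1\tilde\pi(r,z)\,dz\,d\xi=\int|z|\,\tilde\pi(r,z)\,dz .
\]
So $\varphi(H_r)$ is comparable to $E(|X-Y|\mid Y=r)$. At $y=r$, the derivative of $U$ in $|z|$ is $k(r/(1-|z|))$. This is at least $k(r)$, and it is at most $k(2r)$ when $|z|\le1/2$. Consequently
\begin{equation}\label{eq:exphi}
\frac{c}{1+k(2r)}\le\varphi(H_r)\le\frac C{k(r)},
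\end{equation}
and the lemma follows.
\end{proof}

Now suppose $a_n/n^{1/3}\to\infty$. Choose integers $r_j\ge4^j$ so large that $n_j=r_j^3$ satisfies $a_{n_j}\ge8^jr_j$, and let
\[
k(r)=\sum_{j\ge1}2^{-j}\min\{r_j,(r-r_j)_+\}.
\]
Then $A\le1$ and $k(2r_j)\ge2^{-j}r_j$. Using $H_{2r_j}$ and \eqref{eq:exphi}, we find $I(n_j)\le C4^jr_j=o(a_{n_j})$. Theorem \ref{thm:rate}(b) now gives the second claim of Theorem \ref{thm:universal}(b).

\section{Appendix}

\subsection{Preliminaries}

We write $|A|$ for the volume of a set $A$ and $\overline A$ for its closure. We use the following classical facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{Prekopa}.
\item[(F2)] If $K\subset\R^N$ is a convex body with centroid $o$, then $-(K-o)\subseteq N(K-o)$.
\item[(F3)] A symmetric convex body in dimension at most $N$ is contained in $\sqrt N$ times its inscribed ellipsoid of largest volume, its \emph{John ellipsoid}.
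\item[(F4)] Let $\mathbb G$ be a solvable, hence amenable, locally compact group with left Haar measure $\mu$. For every compact $\Theta\subset\mathbb G$ containing the identity, there is a compact $F$ with $\mu(F)>0$ and $\mu(\Theta F)\le2\mu(F)$ \citep{EG}.
\end{enumerate}
For $t>0$, the level set $K_t=\{U<t\}$ is bounded, open and convex. If $U(o)<1/2$, convexity gives
\begin{equation}\label{eq:dilate}
K_t-o\subseteq2t\,(K_1-o)\qquad(t\ge1).
\end{equation}
In particular $U$ grows at least linearly, so \eqref{eq:tail} always holds with $\alpha=1$. Since $Z=\int e^{-t}|K_t|\,dt$, we also see that $Z/|K_1|$ lies between two positive constants depending only on $N$.

\begin{lemma}\label{lem:oned}
Let $u$ be a real random variable with log-concave density $m$, and suppose $p=\Pr(u>s)\in(0,1/2]$. Put $h=p/(3m(s))$. Then $p/(6h)\le m\le p/(2h)$ on $(s-h,s+h)$, and $\Pr(u\ge s+h)\ge p/2$.
\end{lemma}

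\begin{proof}
Regarded as a function of the tail probability $q=\Pr(u>\cdot)\in(0,1)$, the density has derivative $-(\log m)'$, and so is concave. Being also nonnegative, it lies between $m(s)/2$ and $3m(s)/2$ for $q\in[p/2,3p/2]$. Hence $q$ cannot leave this interval within distance $h$ of $s$.
\end{proof}

\begin{lemma}\label{lem:G}
Let $u$ be a nonconstant affine function on $\R^N$, fix a component $i$, and put
\[
G(a,b)=\int\min\{\pi_\ell(u<a),\pi_\ell(u>b)\}\,d\ell ,
\]
where $\ell$ runs over the fibres of $L_i$. Then $G$ is log-concave on $\R^2$, and $G(a,b)\ge\pi(b<u<a)$ for $b<a$.
\end{lemma}

\begin{proof}
By (F1), both terms of the minimum are log-concave in $(\ell,a,b)$. So is their minimum, and (F1) applies again. For $b<a$, both terms are at least $\pi_\ell(b<u<a)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:wpi}}

In this section all constants depend only on $N$. Fix $f$ and let $\omega^2=\sum_i(f-P_if)^2$, so that $\cE(f)=\int\omega^2\pi$. Since $P_if$ is constant on the fibres of $L_i$,
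\begin{equation}\label{eq:step}
|f(w)-f(w')|\le\omega(w)+\omega(w')\qquad\text{if }w,w'\in\Omega\text{ and }w-w'\in L_i\text{ for some }i .
\end{equation}

Let $B$ be the product of the closed Euclidean unit balls of $L_1,\ldots,L_d$. Let $\mathbb G$ be the solvable group of block diagonal matrices whose blocks are lower triangular with positive diagonal. We call the sets $gB$, $g\in\mathbb G$, \emph{boxes}. By the Cholesky factorization, every product of centered ellipsoids in $L_1,\ldots,L_d$ is $gB$ for exactly one $g$. The first lemma converts \eqref{eq:step} into a bound along segments.

\begin{lemma}\label{lem:chain}
For each box $D$ and Borel set $A\subseteq\Omega$, there is a function $\bar\omega$ on $\R^N$ with $\int\bar\omega^2\le C\int_A\omega^2$ and the following property. If $[w,w']+2D\subseteq A$ and $w'-w\in mD$ for an integer $m\ge1$, then
\[
(f(w)-f(w'))^2\le Cm\sum_{j=0}^m\bar\omega(w_j)^2,\qquad w_j=w+\tfrac jm(w'-w).
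\]
\end{lemma}

\begin{proof}
Let $\zeta$ be uniform on $D$. For a vector $v$, let $v^{(i)}$ keep the first $i$ components of $v$ and set the others to zero. Let $\rho$ be the sum of the uniform distribution on $2D$ and the laws of $\zeta^{(0)},\ldots,\zeta^{(d)}$. Put $\bar\omega(u)^2=\int(\omega^21_A)(u+v)\rho(dv)$, so that $\int\bar\omega^2=(d+2)\int_A\omega^2$.

Travel along $w,\ w_0+\zeta,\ w_1+\zeta,\ldots,w_m+\zeta,\ w'$, changing one component at a time. With $v=(w'-w)/m\in D$, the points visited are $w+\zeta^{(i)}$, then $w_j+\zeta+v^{(i)}$, and finally $w'+\zeta^{(i)}$. They all lie in $A$, and there are at most $Cm$ of them. The law of $\zeta+v^{(i)}$ is at most $2^N$ times the uniform distribution on $2D$. Apply \eqref{eq:step} and the Cauchy--Schwarz inequality, and average over $\zeta$.
\end{proof}

Now let $K\subseteq\Omega$ be bounded, open and convex. For $w\in K$ put
\[
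S(w)=(K-w)\cap(w-K).
\]
These are the regions of \citet{Macbeath}; their close relation to caps of $K$ is classical \citep{BL}. Convexity gives
\begin{equation}\label{eq:mac}
S(sw+(1-s)u)\supseteq sS(w)\qquad\text{for }u\in\overline K,\ 0<s\le1 .
\end{equation}
Define $g(w)\in\mathbb G$ by letting $g(w)B$ be the product of the John ellipsoids of the sets $\overline{S(w)}\cap L_i$. Then
\begin{equation}\label{eq:john}
S(w)\cap L_i\subseteq\sqrt N\,g(w)B\qquad\text{and}\qquad g(w)B\subseteq N\overline{S(w)} .
\end{equation}
The box $g(w)B$ represents the local step of the sampler. It is continuous in $w$, and jointly continuous in $(w,t)$ when $K=K_t$. The sets defined below are therefore Borel sets or projections of Borel sets, and so are Lebesgue measurable.

Fix the constants
\[
\lambda=20\cdot6^N,\qquad\Lambda=2(N+1)\lambda,\qquad\epsilon=\frac1{(N+1)\Lambda},\qquad R=\frac8\epsilon ,
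\]
and a number $0<\delta<1/(4\sqrt NR)$. Writing $S=S(w)$ and $g=g(w)$, we call $w\in K$
\begin{itemize}
\item \emph{escaping} if there is a $v\in\delta^{-1}gB$ with $w+v\in K$ and $w-v/\Lambda\notin K$;
\item \emph{central} if $K-w\subseteq RS\cap\delta^{-1}gB$;
\item \emph{trapped} if there is a linear functional $\theta$ vanishing on $L_1$ such that
\begin{equation}\label{eq:trap}
\max_i\sup_{S\cap L_i}\theta\le2\sqrt N\delta,\qquad\sup_S\theta\ge\frac1R,\qquad\{v\in K-w:\theta(v)\ge-1\}\subseteq RS .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:tri}
Every $w\in K$ is escaping, central or trapped.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_S$ be the norm with unit ball $S$, write $A^\circ$ for the polar of $A$, and put $T=(K-w)^\circ$. Let $\theta_0$ be the centroid of $T$. By (F2),
\[
S^\circ=\operatorname{conv}(T\cup-T)\subseteq T-T\subseteq(N+1)(T-\theta_0).
\]
Hence $\theta_0(v)+\|v\|_S/(N+1)\le1$ for all $v\in K-w$.

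Suppose $w$ is not escaping. Then $(K-w)\cap\delta^{-1}gB\subseteq\Lambda S$, and taking polars gives
\[
\Lambda^{-1}S^\circ\subseteq\operatorname{conv}\big(T\cup\delta(gB)^\circ\big).
\]
Since $-\theta_0\in S^\circ$, we can write $-\theta_0/\Lambda=\eta-\theta_1$ with $\eta\in T$ and $\theta_1\in\delta(gB)^\circ$. Thus $|\theta_1|\le\delta$ on $gB$, and
\begin{equation}\label{eq:dual}
\theta_1(v)+\epsilon\|v\|_S\le2\qquad\text{for all }v\in K-w .
\end{equation}

If $\sup_S\theta_1\ge\epsilon/2$, keep this $\theta_1$. Otherwise \eqref{eq:dual} shows that $\|v\|_S\le4/\epsilon$ throughout $K-w$. In this second case either $w$ is central, or some $v\in K-w$ lies outside $\delta^{-1}gB$. In the latter event we separate $v$ from that box, and replace $\theta_1$ by a functional with $|\theta_1|\le\delta$ on $gB$ and $\theta_1(v)>1$. Then $\sup_S\theta_1\ge\epsilon/4$.

In both cases, $|\theta_1|\le\sqrt N\delta$ on each $S\cap L_i$ by \eqref{eq:john}. The Hahn--Banach theorem gives a functional $\theta_2$ that agrees with $\theta_1$ on $L_1$ and has $\sup_S\theta_2\le\sqrt N\delta<\epsilon/32$. Then $\theta=\theta_1-\theta_2$ vanishes on $L_1$ and satisfies the first two conditions of \eqref{eq:trap}. The third is automatic in the second case. In the first case, \eqref{eq:dual} gives $\theta(v)+\epsilon\|v\|_S/2\le2$, so that $\theta(v)\ge-1$ implies $\|v\|_S\le6/\epsilon<R$.
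\end{proof}

We treat the three kinds of points in turn. Escaping points are moved inward by a map that expands volume. Multiscale arguments near the boundary of a convex body also underlie \citet{NRS}. Here the shape of the step varies with $w$, and (F4) is what allows us to treat it as locally constant.

\begin{lemma}\label{lem:escape}
Let $K^{\rm esc}$ be the set of escaping points. For every constant $f_0$,
\[
\int_{K^{\rm esc}}(f-f_0)^2\le\frac1{10}\int_K(f-f_0)^2+\frac C{\delta^2}\int_K\omega^2 .
\]
\end{lemma}

\begin{proof}
We use only \eqref{eq:step}, so we may take $f_0=0$. Let $\Theta$ be the compact set of $q\in\mathbb G$ such that $q$ and $q^{-1}$ have operator norm at most $4\lambda\sqrt N$. Choose $F$ by (F4), and let $\kappa\ge1$ bound the operator norms of the elements of $F$ and $F^{-1}$. For $h\in\mathbb G$ and $z\in\R^N$, let $B_h$ be the interior of $\kappa\delta^{-1}hB$, and define
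\begin{align*}
A&=\{w\in K^{\rm esc}:h\in g(w)F,\ w\in z+B_h\},\\
A'&=\{u\in K:h\in g(u)\Theta F,\ u\in z+3B_h\}.
\end{align*}
We claim that
\begin{equation}\label{eq:window}
\int_Af^2\le\frac{2^N}\lambda\int_{A'}f^2+\frac C{\delta^2}\int_{A'}\omega^2 .
\end{equation}
Granting this, integrate against $dz\,\mu(dh)/(|B_h|\mu(F))$. By left invariance, each escaping point receives weight $1$ on the left, and each point of $K$ receives weight at most $2\cdot3^N$ on the right. The lemma then follows from the choice of $\lambda$.

To prove \eqref{eq:window}, assume $A\ne\emptyset$. Let $o$ be the centroid of $K'=K\cap(z+2B_h)$, and let $\gamma$ be the gauge of $K'-o$. Take $w\in A$ with escape vector $v$. As $h\in g(w)F$, we have $g(w)B\subseteq\kappa hB$ and $hB\subseteq\kappa g(w)B$. So $w$ and $w+v$ lie in $K'$, whereas $w-v/\Lambda$ does not. By (F2), $\gamma(-v)\le N+1$, and therefore
\[
0<1-\gamma(w-o)\le\frac{N+1}\Lambda=\frac1{2\lambda}.
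\]
For $1\le s\le\lambda$, let $T_sw$ be the point on the ray from $o$ through $w$ with
\[
1-\gamma(T_sw-o)=s\,(1-\gamma(w-o)).
\]
Then $\gamma(T_sw-o)\ge1/2$. In polar coordinates about $o$ we obtain, for every $\chi\ge0$,
\begin{equation}\label{eq:jac}
\int_A\chi(T_sw)\,dw\le\frac{2^{N-1}}s\int\chi .
\end{equation}

The point $T_sw$ is a convex combination of $w$ and $o$ with weight at least $1/2$ on $w$. In turn, $w$ is a convex combination of $T_sw$ and a boundary point of $K'$ with weight $1/s$ on $T_sw$. By \eqref{eq:mac},
\[
\tfrac12S(w)\subseteq S(T_sw)\subseteq\lambda S(w).
\]
Let $D=hB/(8N\kappa)$. By \eqref{eq:john}, $2D\subseteq\frac14\overline{S(w)}\subseteq\frac12\overline{S(T_sw)}$. Applying \eqref{eq:mac} twice more, we see that every $u\in T_sw+2D$ lies in $K$ and satisfies
\[
\tfrac14S(w)\subseteq S(u)\subseteq2\lambda S(w).
\]
By (F3), this implies $g(u)^{-1}g(w)\in\Theta$, so $h\in g(w)F\subseteq g(u)\Theta F$. Also $u\in z+3B_h$. We have shown that $[w,T_\lambda w]+2D\subseteq A'$.

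Finally, $T_\lambda w-w\in4B_h\subseteq mD$ with $m=\lceil32N\kappa^2/\delta\rceil$. The equally spaced points of $[w,T_\lambda w]$ are $T_{s_j}w$, where $s_j=1+j(\lambda-1)/m$ does not depend on $w$. Lemma \ref{lem:chain}, applied to $D$ and $A'$, gives
\[
f(w)^2\le2(f^21_{A'})(T_\lambda w)+Cm\sum_{j=0}^m\bar\omega(T_{s_j}w)^2 .
\]
Integrating over $A$ and using \eqref{eq:jac} proves \eqref{eq:window}.
\end{proof}

We apply this to the level sets of $U$. Let $\Pi$ be the probability measure with density $Z^{-1}e^{-t}$ on $\{(w,t):w\in K_t\}$. Under $\Pi$, $w$ has law $\pi$ and $t-U(w)$ is an independent standard exponential variable. Put
\[
\mathcal T=\{(w,t):1<t-U(w)<2\}.
\]
We call $(w,t)\in\mathcal T$ escaping, central or trapped according to the type of $w$ in $K_t$, and write $S_t(w)$ for the corresponding set $S$. For $(w,t)\in\mathcal T$ and $v\in RS_t(w)$, convexity gives $(1+R)U(w)\le U(w+v)+RU(w-v/R)$. Since $U(w-v/R)<t$, it follows that
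\begin{equation}\label{eq:low}
U(w+v)>t-t_0,\qquad\text{where }t_0=2(1+R).
\end{equation}

\begin{lemma}\label{lem:trapped}
If $(w,t)\in\mathcal T$ is trapped, there is an $H\in\cH$ with $\pi(H)\ge e^{-t}|S_t(w)|/(2Z)$ and $\varphi(H)\le C_0\delta$, where $C_0$ depends only on $N$.
\end{lemma}

\begin{proof}
Write $S=S_t(w)$ and take $\theta$ from \eqref{eq:trap}. Each open half-space bounded by $\{u:\theta(u-w)=0\}$ contains half of $w+S\subseteq K_t$, and so has mass at least $e^{-t}|S|/(2Z)$. Let $H$ be one of them with mass at most $1/2$. It belongs to $\cH$ because $\theta$ vanishes on $L_1$. It suffices to prove that $ZQ_i(H)\le C\delta e^{-t}|S|$ for each $i$.

On a fibre $\ell$ of $L_i$, the measure $Z\pi_\ell$ is the integral, with weight $e^{-s}ds$, of Lebesgue measure on the sections $K_s\cap\ell$. These sections are nested and convex, so those that miss $\partial H$ all lie on the same side of it. The mass on the other side comes entirely from sections that meet $\partial H$. By \eqref{eq:min},
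\[
ZQ_i(H)\le\int e^{-s}|A_s|\,ds ,
\]
where $A_s$ is the union of the sections $K_s\cap\ell$ that meet $\partial H$.

Put $b=1+(s-t)_+$. Since $t-U(w)>1$, convexity gives $K_s-w\subseteq b(K_t-w)$. By \eqref{eq:trap}, the vectors $v\in K_s-w$ with $\theta(v)\ge-b$ lie in $bRS$. If two of them differ by an element of $L_i$, their values of $\theta$ differ by at most $4\sqrt N\delta bR<b$. A section that meets $\partial H$ therefore cannot reach the level $\theta=-b$, and
\[
A_s-w\subseteq bR\,\big(S\cap\{|\theta|\le4\sqrt N\delta\}\big).
\]
In a symmetric convex body $S$, the slab $\{|\theta|\le\eta\sup_S\theta\}$ has volume at most $N\eta|S|$. This is because the central section is the largest, and $S$ contains a double cone over it. Hence $|A_s|\le C\delta b^N|S|$. By \eqref{eq:low}, $A_s$ is empty for $s\le t-t_0$. Integrating over $s>t-t_0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:central}
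Let $\Omega_0$ be the set of $w$ such that $(w,t)$ is a central pair in $\mathcal T$ for some $t$. There is an $f_0\in[0,1]$ with $\int_{\Omega_0}(f-f_0)^2\pi\le C\delta^{-2}\cE(f)$.
\end{lemma}

\begin{proof}
Assume $|\Omega_0|>0$ and put $\Delta=K_1-K_1$. For a central pair we have $K_t-w\subseteq RS_t(w)$. Thus $\Delta\subseteq2RS_t(w)$, and $t\le t_0$ by \eqref{eq:low} and $\inf U=0$. By \eqref{eq:dilate}, $K_{t_0}-K_{t_0}\subseteq2t_0\Delta$.

Fix one central pair and let $D_0$ be its box. Then $D_0\subseteq2Nt_0\Delta$ by \eqref{eq:john}, and $\Delta\subseteq2\delta^{-1}D_0$ by centrality. Put $D=D_0/(8Nt_0R)$, so that $2D\subseteq S_t(w)$ for every central pair. For all $w,w'\in\Omega_0$ it follows that $[w,w']+2D\subseteq K_{t_0}$ and $w'-w\in mD$ with $m=\lceil C/\delta\rceil$.

Apply Lemma \ref{lem:chain} with $A=K_{t_0}$ and integrate over $w,w'\in\Omega_0$. One of the two weights defining $w_j$ is at least $1/2$, so $\iint\bar\omega(w_j)^2\,dw\,dw'\le2^N|\Omega_0|\int\bar\omega^2$. If $f_0$ is the Lebesgue average of $f$ on $\Omega_0$, we obtain
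\[
\int_{\Omega_0}(f-f_0)^2\le C\delta^{-2}\int_{K_{t_0}}\omega^2 .
\]
This suffices, since $e^{-t_0}\le Z\pi\le1$ on $K_{t_0}$.
\end{proof}

We can now finish the proof. Since $\psi\ge1/N$, we may take $\delta=c/\psi(\tau)$ with $c$ so small that $\delta<1/(4\sqrt NR)$ and $C_0\delta<1/\psi(\tau)$. By Lemma \ref{lem:trapped} and the definition of $\psi$, every trapped pair satisfies
\begin{equation}\label{eq:small}
e^{-t}|S_t(w)|<2Ze^{-\tau}.
\end{equation}
Such pairs are rare. First, $\Pi(t>\tau/2)\le Ce^{-\tau/4}$ by \eqref{eq:dilate}. Next, for $1<t\le\tau/2$, inequality \eqref{eq:small} implies $|S_t(w)|<Ce^{-\tau/2}|K_t|$. If $o$ is the centroid of $K_t$ and $0<s<1$, then (F2) and \eqref{eq:mac} give $|S_t(w)|\ge(s/N)^N|K_t|$ on $o+(1-s)(K_t-o)$. This set omits at most a fraction $Ns$ of $K_t$. Taking $s=Ce^{-\tau/(2N)}$, we conclude that the trapped pairs have $\Pi$-measure at most $Ce^{-\tau/(2N)}$. (If this $s$ is not less than $1$, the bound is trivial.)

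Take $f_0$ from Lemma \ref{lem:central}. Cover $\mathcal T$ by the three classes of Lemma \ref{lem:tri}, and integrate Lemma \ref{lem:escape} for $K=K_t$ against $Z^{-1}e^{-t}dt$. This gives
\[
(e^{-1}-e^{-2})\|f-f_0\|_2^2=\int_{\mathcal T}(f-f_0)^2\,d\Pi\le\frac1{10}\|f-f_0\|_2^2+\frac C{\delta^2}\cE(f)+Ce^{-\tau/(2N)} .
\]
As $e^{-1}-e^{-2}>1/5$ and $\Var_\pi f\le\|f-f_0\|_2^2$, the proposition follows.\qed

\subsection{Proof of Proposition \ref{prop:test}}

Let $p=\pi(H)$. Write $H=\{u>0\}$ with $u$ affine, scaled so that $h=1$ in Lemma \ref{lem:oned}. The density of $u$ then lies between $p/6$ and $p/2$ on $(-1,1)$. Take $f=\min\{u_+,1\}$. We have $\Var_\pi f\ge\pi(f=0)\,\pi(f=1)\ge p/4$.

Fix $i$, put $\varphi_i=Q_i(H)/p\le1$, and let $G$ be as in Lemma \ref{lem:G}. Let $u$ and $u'$ denote the values before and after a stationary update by $P_i$. They are independent and identically distributed given the fibre, so
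\begin{equation}\label{eq:double}
\|f-P_if\|_2^2=2\iint_{0<a<b<1}\Pr(u<a,\,u'>b)\,da\,db\le2\iint_{0<a<b<1}G(a,b)\,da\,db .
\end{equation}
By \eqref{eq:min}, $G(0,0)\le2p\varphi_i$. For $-1<a<b<1$, Lemma \ref{lem:G} gives $G(-a/2,-b/2)\ge p(b-a)/12$ and $G(0,0)^3\ge G(a,b)\,G(-a/2,-b/2)^2$. Therefore
\[
G(a,b)\le Cp\,\varphi_i^3/(b-a)^2 .
\]
If $\varphi_i=0$, the right side of \eqref{eq:double} vanishes. Otherwise, for $0<a<b<1$ we also have
\[
G(a,b)\le G(a-\varphi_i,b)+\pi(a-\varphi_i\le u<a)\le Cp\,\varphi_i .
\]
Use the first bound in \eqref{eq:double} when $b-a\ge\varphi_i$ and the second when $b-a<\varphi_i$. This gives $\|f-P_if\|_2^2\le Cp\varphi_i^2$, and we sum over $i$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

We first show that a fixed starting point costs little.

\begin{lemma}\label{lem:burn}
For each of the three scans there are a finite $\pi$-integrable function $M_0$ and constants $c,C,C_\pi$ with the following property. For all $w\in\Omega$ and $m\ge1$, $P^m(w,\cdot)$ is the sum of a measure bounded by $C_\pi e^{Cm}\pi$ and a measure of mass at most $M_0(w)e^{-cm}$. The constants $c$ and $C$ depend only on $N$ and, for the RSGS, on $\min_ip_i$.
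\end{lemma}

\begin{proof}
Define a finite, nonnegative, upper semicontinuous function on $\Omega$ by
\[
h(w)=\inf_{0<r\le1}\Big\{\sup_{|u-w|<r}U(u)+\log\frac1r\Big\}.
\]
Let $w'$ be drawn from $\pi$ restricted to $w+L$, where $L$ is some $L_i$ or all of $\R^N$. We claim that
\begin{equation}\label{eq:incr}
\Pr\big(h(w')>h(w)+2t+2\big)\le Ce^{-t/2}\qquad(t\ge1).
\end{equation}
Choose $r$ so that $U_1=\sup_{|u-w|<r}U(u)$ satisfies $U_1+\log(1/r)\le h(w)+1$. Let $U_0=\inf_{w+L}U$, $\Delta=U_1-U_0$ and $s=e^{-t}/(1+\Delta)$. Taking midpoints with a near-minimizer shows that $\int_{w+L}e^{-(U-U_0)/2}\le2^N\int_{w+L}e^{-(U-U_0)}$. So $\Gamma=\{u\in w+L:U(u)<U_0+t\}$ has probability at least $1-2^Ne^{-t/2}$. Since $U((1-s)u+sw)\le U(u)+s\Delta$ on $w+L$,
\[
\Pr\big(w'\in(1-s)\Gamma+sw\big)\ge(1-s)^Ne^{-s\Delta}\Pr(w'\in\Gamma)\ge1-Ce^{-t/2}.
\]
On this event, $U\le U_0+t+1$ within distance $sr$ of $w'$. Thus
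\[
h(w')\le U_0+2t+1+\log(1+\Delta)+\log(1/r)\le h(w)+2t+2,
\]
which proves \eqref{eq:incr}. It follows that $e^{h/8}$ is $\pi$-integrable and that $P_ie^{h/8}\le C_1e^{h/8}$ for some $C_1\ge1$ depending only on $N$.

The first $m$ iterations involve at most $dm$ updates. Let $\mathcal G$ be the event that every component is updated and that $h\le Am$ at the start and after each update. For a large enough $A$ depending only on $N$, Markov's inequality shows that the second requirement fails with probability at most
\[
(dm+1)C_1^{dm}e^{-Am/8}e^{h(w)/8}\le e^{-m}e^{h(w)/8}.
\]
The first can fail only for the RSGS, and does so with probability at most $d(1-\min_ip_i)^m$.

At a state with $h\le Am$, every full conditional density is bounded by $b=Ce^{NAm}$, and $\pi\ge e^{-Am}/Z$. Condition on the sequence of components selected, and consider the last update of each component. Successive conditioning gives
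\[
\Pr\big(\mathcal G,\ W^{(m)}\in A_1\times\cdots\times A_d\big)\le b^d\prod_i|A_i| .
\]
So the law of $W^{(m)}$ restricted to $\mathcal G$ has Lebesgue density at most $b^d$. It is carried by $\{h\le Am\}$, and hence is at most $Zb^de^{Am}\pi$.
\end{proof}

\noindent\emph{Proof of (a).} Each scan satisfies
\begin{equation}\label{eq:scan}
\|f\|_2^2-\|Pf\|_2^2\ge\kappa\,\cE(f),
\end{equation}
with $\kappa=\min_ip_i$ for the RSGS and $\kappa=d^{-2}$ otherwise. For the RSGS this follows from convexity of the squared norm. For the CGS we recall a standard projection argument \citep[see][]{CLM}. Put $f_0=f$ and $f_j=P_{i_j}f_{j-1}$, with $f_d=Pf$. Then
\[
\|f-P_{i_j}f\|_2^2\le\|f-f_j\|_2^2\le d\sum_l\|f_{l-1}-f_l\|_2^2=d\big(\|f\|_2^2-\|Pf\|_2^2\big),
\]
and we sum over $j$. The RQGS case follows by convexity.

Let $0\le f\le1$, $v_n=\Var_\pi(P^nf)$ and $\eta=Ce^{-\tau/(2N)}$. Proposition \ref{prop:wpi} and \eqref{eq:scan} give $v_n-v_{n+1}\ge c\,\psi(\tau)^{-2}(v_n-\eta)$, where we may assume $c\,\psi(\tau)^{-2}\le1$. Hence
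\[
v_n\le\exp\big(-cn/\psi(\tau)^2\big)+Ce^{-\tau/(2N)}.
\]
Take $\tau=I(n)/2$, so that $n/\psi(\tau)^2\ge I(n)-\tau=I(n)/2$. We obtain $v_n\le Ce^{-cI(n)}$. If $I(n)/2<\log2$, this bound is trivial.

For $1\le m\le n/2$, concavity gives $I(n-m)\ge I(n)/2$. Applying the variance bound to indicator functions, and using Lemma \ref{lem:burn}, we find
\[
\|P^n(w,\cdot)-\pi\|\le M_0(w)e^{-cm}+CC_\pi e^{Cm-cI(n)} .
\]
Choose $m=\lfloor c'I(n)\rfloor$ with $c'$ small enough that $m\le n/2$ and $Cc'\le c/2$. The case $m=0$ is covered by enlarging $M$. This proves (a).

\medskip\noindent\emph{Proof of (b).} Take $H\in\cH$ and $f$ from Proposition \ref{prop:test}. Then $\lambda=\cE(f)/\Var_\pi f\le C\varphi(H)^2$. Suppose $\varphi(H)$ is small enough that $\lambda\le1/8$. Write $\bar f=f-E_\pi f$. For any function $f$ with values in $[0,1]$, we have $\beta(n)\ge\langle\bar f,P^n\bar f\rangle$.

An RSGS is a positive self-adjoint contraction with $\langle\bar f,P\bar f\rangle\ge(1-\lambda)\Var_\pi f$. Jensen's inequality for the spectral measure gives $\beta(n)\ge(1-\lambda)^n\Var_\pi f$.

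For the CGS or RQGS with $d=2$, use $f_1=P_1f$ and the positive contraction $T=P_1P_2P_1$. We have $\Var_\pi f_1\ge(1-\lambda)\Var_\pi f$ and
\[
\Var_\pi f_1-\langle\bar f_1,T\bar f_1\rangle=\|f_1-P_2f_1\|_2^2\le\|P_1f-P_2f\|_2^2\le2\cE(f).
\]
The operator $P_1P^nP_1$ is a convex combination of $T,\ldots,T^n$. Therefore
\[
\beta(n)\ge\langle\bar f_1,T^n\bar f_1\rangle\ge\Big(1-\frac{2\lambda}{1-\lambda}\Big)^n(1-\lambda)\Var_\pi f .
\]

In all cases, $\beta(n)\ge\frac18\pi(H)\exp(-Cn\varphi(H)^2)$. Choose $H$ within $1$ of the infimum defining $I(n)$. Then $\varphi(H)^2\le(I(n)+1)/n\to0$, so the estimate applies for all large $n$. Since $I(n)\ge\log2$, it gives $\beta(n)\ge e^{-CI(n)}$.\qed

\subsection{Proof of Theorem \ref{thm:universal}}

Part (b) was deduced from part (a) and Theorem \ref{thm:rate} in Section \ref{sec:ex}. We prove (a). From here on, constants may depend on $\pi$.

Choose a compact $\Gamma\subset\Omega$ with $\pi(\Gamma)\ge7/8$. Choose $r>0$ so small that every slab of width $4r$ has mass at most $1/8$, and $\pi$ is bounded away from zero within distance $3\sqrt Nr$ of $\Gamma$. For each unit vector $\theta\in\R^N$ there is then a point $z\in\Gamma$ such that the median of $u(w)=\theta^T(w-z)$ is at least $4r$.

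Pick a coordinate $j$ with $|\theta_j|\ge N^{-1/2}$, let $i$ be its component, and define $G$ as in Lemma \ref{lem:G}. The open balls of radius $r$ about $z\pm2re_j/\theta_j$ are translates of one another along $L_i$. One lies in $\{u>r\}$ and the other in $\{u<-r\}$. Thus $G(-r,r)\ge c_1$ for a constant $c_1\in(0,1]$ that does not depend on $\theta$. For any $s$ and any $\rho>0$,
\[
(s,s)=\frac1{1+\rho}\big((1+\rho)s+\rho r,\ (1+\rho)s-\rho r\big)+\frac\rho{1+\rho}(-r,r).
\]
Lemma \ref{lem:G} and \eqref{eq:min} therefore give
\begin{equation}\label{eq:master}
2Q_i(\{u>s\})\ge c_1\,\pi\big(|u-(1+\rho)s|<\rho r\big)^{1/(1+\rho)} .
\end{equation}

Let $H=\{u>s\}\in\cH$ and $p=\pi(H)$, so that $s\ge4r$. Take $h$ from Lemma \ref{lem:oned} and $\rho=h/(2s)$. The interval in \eqref{eq:master} lies in $(s,s+h)$, and so has mass at least $rp/(6s)$. Hence $\varphi(H)\ge c/s$, and since $\Gamma$ is bounded,
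\begin{equation}\label{eq:angle}
\varphi(H)\ge\frac c{1+\operatorname{dist}(0,H)}\qquad\text{for all }H\in\cH .
\end{equation}
Because $H$ involves only $y$, we have $\pi(H)\le\Pr(|Y|\ge\operatorname{dist}(0,H))$. If $Y$ is bounded, then $\inf_\cH\varphi>0$. Under \eqref{eq:tail}, which always holds with $\alpha=1$, we get $\psi(\tau)\le C\tau^{1/\alpha}$. Then $I(n)\ge cn^{\alpha/(\alpha+2)}$ by \eqref{eq:tau}, and Theorem \ref{thm:rate}(a) completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:class}}

Writing $\tau(n)^{-3/2}=\frac32\int_{\tau(n)}^\infty\tau^{-5/2}d\tau$ and changing the order of integration gives
\begin{equation}\label{eq:fubini}
\int_0^\infty n^{-1/2}\tau(n)^{-3/2}\,dn=3\int_{\log2}^\infty\frac{\psi(\tau)}{\tau^2}\,d\tau .
\end{equation}

\noindent\emph{Sufficiency.} Under \eqref{eq:test}, $J$ is unbounded. For large $\tau$ define $k(\tau)=(J^{-1}(\tau)/\tau)^{1/2}$. This is continuous, nondecreasing and unbounded, because $n/J(n)$ is. Extend it to a continuous nondecreasing function that vanishes near $0$. The computation in \eqref{eq:fubini}, with $J$ and $k$ in place of $\tau(\cdot)$ and $\psi$, shows that $\int k(\tau)\tau^{-2}d\tau<\infty$. For the target of Section \ref{sec:prescribed}, Lemma \ref{lem:example} gives $\inf_\cH\varphi=0$ and
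\[
cJ^{-1}(c\tau)\le\tau\psi(\tau)^2\le CJ^{-1}(C\tau)
\]
for large $\tau$. By \eqref{eq:tau} and the concavity of $J$, we have $I(n)\asymp J(n)$. Now apply Corollary \ref{cor:dichotomy}.

\medskip\noindent\emph{Necessity.} If $-\log\beta(n)\asymp J(n)=o(n)$, then Theorem \ref{thm:rate} shows that $\inf_\cH\varphi=0$ and $I(n)\asymp J(n)$. By \eqref{eq:tau} and \eqref{eq:fubini}, it remains to prove that $\int\psi(\tau)\tau^{-2}d\tau<\infty$. As $Y$ is scalar, there are only two directions $\theta$, and we may treat each separately. Fix one, and take $u$ and $r$ as in \eqref{eq:master}.

For $\tau\ge\log2$ define $s(\tau)$ by $\pi(u>s(\tau))=e^{-\tau}$. The function $-\log\pi(u>\cdot)$ is convex, so $s(\cdot)$ is increasing and concave, with $4r\le s(\tau)\le C\tau$. Using right derivatives, let $\sigma(\tau)=s(\tau)-\tau s'(\tau)$. This function is nondecreasing, and $(s(\tau)/\tau)'=-\sigma(\tau)/\tau^2$. Since $s(\tau)/\tau$ is positive and $\sigma$ is bounded below,
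\begin{equation}\label{eq:sigma}
\int_{\log2}^\infty\sigma(\tau)_+\,\tau^{-2}\,d\tau<\infty .
\end{equation}

Fix $\tau$ and put
\[
s=s(\tau),\quad\bar\sigma=\sigma(2\tau)_+,\quad\eta=\min\Big\{\tau,\frac s{1+\bar\sigma}\Big\},\quad s_1=s(\tau+\eta),\quad\rho=\frac{s_1-s}{s-r}.
\]
With this $\rho$, the interval in \eqref{eq:master} is $(s_1,s_1+2\rho r)$. By convexity, $-\log\pi(u>\cdot)$ increases across it by at least $2\rho r\eta/(s_1-s)\ge2r\eta/s$. As $\eta\le s$, the interval has mass at least $ce^{-(\tau+\eta)}\eta/s$. Next, $1+\rho\ge s_1/s$ and
\[
\frac s\tau-\frac{s_1}{\tau+\eta}=\int_\tau^{\tau+\eta}\frac{\sigma(t)}{t^2}\,dt\le\frac{\bar\sigma\eta}{\tau(\tau+\eta)} .
\]
Hence
\[
\frac{\tau+\eta}{1+\rho}\le\frac{(\tau+\eta)s}{s_1}\le\tau+\frac{\bar\sigma\eta}{s_1}\le\tau+1 .
\]
Substituting in \eqref{eq:master} and dividing by $e^{-\tau}$, we obtain
\[
\varphi(\{u>s(\tau)\})\ge\frac{c\,\eta}s\ge\frac c{1+\sigma(2\tau)_+}.
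\]
Since $\sigma$ is nondecreasing, this direction contributes at most $C(1+\sigma(2\tau)_+)$ to $\psi(\tau)$. The result follows from \eqref{eq:sigma}.\qed

\end{document}
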